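# Fixed Update Orders for Sequential Partial Update LMS: Worst-Case Mean Convergence Rates for Stationary Signals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sequential partial update LMS algorithm (S-LMS) adapts the $P$ polyphase components of a filter one at a time, in a fixed order. For stationary inputs, under the independence assumption, every order converges in the mean whenever LMS does. We ask which order should be built into the filter when the input spectrum is unknown.

We work in the same model and fix the normalized step size $\mu\lambda_{\max}\in(0,2)$. The slowdown of an order is the largest ratio, over all complex stationary inputs, of the mean convergence rate of one LMS iteration to that of one S-LMS sweep. For every filter length divisible by $P$, the natural and bit-reversed orders have slowdown $\Theta(\log^2P)$. All but a fraction $O(1/P)$ of the orders have slowdown $\Theta((\log\log P)^2)$, although the input may be chosen after the order. Every order has slowdown $\Omega((\log\log\log P)^2)$, so no choice of orders keeps it bounded.

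## 1. INTRODUCTION

Partial update algorithms lower the cost of an adaptive filter by changing only some of its coefficients at each sample. S-LMS [1] splits the coefficients into $P$ groups and visits them cyclically. Godavarti and Hero [2], [3] showed that, for stationary signals and under the independence assumption, S-LMS converges in the mean for every step size at which LMS does. Their theorem holds for any fixed order of the groups, so it gives the designer no reason to prefer one order to another.

The rate of convergence does depend on the order. The mean recursion of S-LMS is a relaxed Gauss–Seidel (SOR) iteration. Oswald [4] bounded its loss by a squared logarithm of the dimension, and used Toeplitz matrices to show that the logarithmic terms are needed for the natural order. Oswald and Zhou [5] removed the logarithms in two ways. One draws a new random order for each sweep. The other, suggested by Kashin, uses a fixed order that depends on the matrix. They also asked how a random order behaves on average for one given matrix.

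These results do not cover a filter whose order is fixed before the signal is known and must then serve every signal. Over all positive definite correlation matrices no order can help, since any two orders differ by a relabelling of the taps. Stationary signals, however, have Toeplitz correlation matrices, and that class is not invariant under relabelling. We therefore ask whether a single fixed order can be good for all stationary signals at once.

For a fixed normalized step size, we show that almost every order reduces the worst-case slowdown from $\log^2P$ to $(\log\log P)^2$, up to constant factors (Theorems 1 and 4). We also show that no order removes the loss (Theorems 1 and 2). The slowdown of the best order lies between $(\log\log\log P)^2$ and $(\log\log P)^2$, and we do not determine it more precisely.

The nearest analogues we know concern maximal partial sums of bounded orthonormal systems. Bourgain [6] obtained a $\log\log$ bound by random rearrangement, and Lewko [7] showed that some systems have no rearrangement with a uniform bound. Those theorems concern a different quantity and are not used here.

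Section 2 describes the algorithm and defines the slowdown. Section 3 expresses the slowdown through a single norm attached to the order. Section 4 bounds this norm from below for arbitrary orders, and Section 5 finds its size for typical orders. Section 6 gives an example, and Section 7 concludes.

## 2. ALGORITHM DESCRIPTION

Let the filter length $N$ be a multiple of $P\ge2$, and number the taps $0,\dots,N-1$. For $a\in\mathbb Z_P$, let $I_a$ be the diagonal projection onto the taps congruent to $a$ modulo $P$. Thus $P=2$ gives even/odd updating, and $P=N$ updates one tap at a time.

An *order* is a listing $\sigma=(\sigma_1,\dots,\sigma_P)$ of $\mathbb Z_P$. We write $a\succ b$ if $a$ is listed after $b$. With input vector $\mathbf x_k$ and desired response $d_k$, the update is

$$\mathbf w_{k+1}=\mathbf w_k+\mu\,(d_k-\mathbf w_k^H\mathbf x_k)^*\,I_a\mathbf x_k, \tag{1}$$

where $a$ runs through $\sigma$ periodically.

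As in [2], the input is complex and wide sense stationary, and $d_k=\mathbf w_{opt}^H\mathbf x_k+n_k$ with independent zero mean noise. We make the independence assumption that $\mathbf x_k$ is independent of $\mathbf v_k=\mathbf w_k-\mathbf w_{opt}$. The Toeplitz matrix $R=E[\mathbf x_k\mathbf x_k^H]$ is positive definite, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Over one sweep,

$$E[\mathbf v_{k+P}]=G\,E[\mathbf v_k],\qquad G=(I-\mu I_{\sigma_P}R)\cdots(I-\mu I_{\sigma_1}R). \tag{2}$$

A sweep makes as many coefficient updates as one LMS iteration, whose matrix is $I-\mu R$. For $0<\gamma<2$, define the *slowdown*

$$D_\sigma(\gamma)=\sup_R\frac{1-\rho(I-\mu R)}{1-\rho(G)},\qquad \mu=\gamma/\lambda_{\max}. \tag{3}$$

Here $\rho$ is the spectral radius, and $R$ ranges over all positive definite $N\times N$ Toeplitz matrices.

We use the following notation. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or spectral norm. For a function $f$ on $\mathbb Z_P$, $\langle f\rangle$ is its average and $\|f\|_p=\langle|f|^p\rangle^{1/p}$. Put $\chi_x(\omega)=e^{2\pi ix\omega/P}$ and $\hat f(x)=\langle f\bar\chi_x\rangle$.

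A *symbol* is a function $\phi:\mathbb Z_P\to[-1,1]$. Its circulant matrix $T_\phi(x,y)=\hat\phi(x-y)$ is Hermitian, with norm at most 1. For a $P\times P$ matrix $A$, let $\Delta A$ keep the entries $(x,y)$ with $x\succ y$ and set the others to zero. Define

$$\tau_\sigma=\max_\phi\|\Delta T_\phi\|. \tag{4}$$

For $u\in\mathbb C^P$, put $M_u=\sum_{x\succ y}\bar u_xu_y\chi_{y-x}$. Then $u^H(\Delta T_\phi)u=\langle\phi M_u\rangle$. Taking for $\phi$ the signs of the real and imaginary parts of $M_u$ gives

$$\|M_u\|_1\le2\tau_\sigma\|u\|^2. \tag{5}$$

We also need a standard bound (compare [4]). Split the indices of a matrix $A$ into $n$ ordered groups, and let $A^\downarrow$ keep the entries whose row is in a later group than their column. Then

$$\|A^\downarrow\|\le\lceil\log_2n\rceil\,\|A\|. \tag{6}$$

Indeed, repeated halving of the list of groups writes $A^\downarrow$ as a sum of $\lceil\log_2n\rceil$ matrices. Each consists of submatrices of $A$ on disjoint rows and columns. In particular, $\tau_\sigma\le\lceil\log_2P\rceil$.

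## 3. ANALYSIS: THE SLOWDOWN OF A GIVEN ORDER

The upper bound below starts from the classical SOR identity used in [4], [5]. The lower bound shows that a large value of $\tau_\sigma$ always produces a slow eigenvalue for some input.

**Theorem 1.** *For every order $\sigma$, every multiple $N$ of $P$ and every $\gamma\in(0,2)$,*

$$c\,(1+\gamma^2\tau_\sigma^2)\le D_\sigma(\gamma)\le\frac{C}{2-\gamma}\,(1+\gamma^2\tau_\sigma^2).$$

*Proof. Upper bound.* Write $R=L+R_0+L^H$, where $L=\sum_{a\succ b}I_aRI_b$ and $R_0=\sum_aI_aRI_a$. A sweep maps $v$ to the vector $y$ satisfying $y=v-\mu(Ly+R_0v+L^Hv)$. Hence

$$G=I-\mu(I+\mu L)^{-1}R. \tag{7}$$

Let $Gv=zv$ with $\|v\|=1$. Put $l=v^HLv$, $r_0=v^HR_0v$ and $r=v^HRv=r_0+2\operatorname{Re}l$. By (7), $(1-z)(1+\mu l)=\mu r$, and so

$$1-|z|^2=\frac{\mu r(2-\mu r_0)}{|1+\mu l|^2}\ge\frac{\mu\lambda_{\min}(2-\gamma)}{(1+\mu|l|)^2}. \tag{8}$$

To bound $l$, write $R_{jk}=\int e^{i(k-j)\theta}d\nu(\theta)$ with a positive spectral measure $\nu$. Then $l=\int M\,d\nu$, where

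$$M(\theta)=\sum_{a\succ b}\overline{u_a(\theta)}\,u_b(\theta),\qquad u_a(\theta)=\sum_{j\equiv a}v_je^{ij\theta}.$$

We have $M(\theta+2\pi\omega/P)=M_{u(\theta)}(\omega)$. Integrating (5) over $\theta$ therefore gives $\frac1{2\pi}\int|M|\,d\theta\le2\tau_\sigma$.

Testing $R$ on the vectors $(e^{-ij\theta_0})_j$ shows that every arc of length $2\pi/N$ has $\nu$-measure at most $\pi^2\lambda_{\max}/(4N)$. On such an arc,

$$\sup|M|\le\frac N{2\pi}\int|M|\,d\theta+\int|M'|\,d\theta .$$

Sum over $N$ arcs covering the circle. Since $M$ has degree less than $N$, Bernstein's inequality gives $\int|M'|\le N\int|M|$ over the circle. We obtain $|l|\le36\tau_\sigma\lambda_{\max}$, and (8) yields

$$1-\rho(G)\ge\frac{(2-\gamma)\mu\lambda_{\min}}{2(1+36\gamma\tau_\sigma)^2}. \tag{9}$$

The upper bound follows, because $1-\rho(I-\mu R)\le\mu\lambda_{\min}$.

*Lower bound.* For $F\subset\mathbb Z_P$, let $\Pi_F=T_{1_F}$. This is an orthogonal projection with constant diagonal $\alpha=|F|/P$. For Hermitian $A$, put $K(A)=\frac12(\Delta A-(\Delta A)^H)$, so that

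$$\Delta\Pi_F=K(\Pi_F)+\tfrac12(\Pi_F-\alpha I). \tag{10}$$

Let $\beta=\max_F\|\Pi_{F^c}K(\Pi_F)\Pi_{F^c}\|$. White input gives $D_\sigma\ge1$. It therefore suffices to prove

$$D_\sigma(\gamma)\ge\gamma^2\beta^2\qquad\text{and}\qquad\tau_\sigma\le24\beta+3. \tag{11}$$

For the first inequality, assume $\beta>0$. Take a maximizing $F$, which is nonempty and proper, and put $Q=\Pi_{F^c}$. Consider sinusoids in weak white noise:

$$R_{jk}=\frac PN\,\widehat{1_F}(j-k)+\varepsilon\delta_{jk}.$$

The eigenvalues of $R$ are $1+\varepsilon$ and $\varepsilon$, so $1-\rho(I-\mu R)=\mu\varepsilon$ for small $\varepsilon$.

The $P$-periodic vectors are invariant under $R$ and every $I_a$, and we restrict to them. There $R$ acts as $\Pi_F+\varepsilon I$ and $L$ acts as $\Delta\Pi_F$. By (7),

$$\mu\varepsilon(I-G)^{-1}=\varepsilon R^{-1}(I+\mu L)\longrightarrow Q(I+\gamma L)\qquad(\varepsilon\to0).$$

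The limit has the same nonzero eigenvalues as $Q(I+\gamma L)Q$. The matrix $QK(\Pi_F)Q$ is skew-Hermitian, so by (10) one of these eigenvalues, $w$, satisfies

$$\operatorname{Re}w=1-\gamma\alpha/2\in(0,1),\qquad|\operatorname{Im}w|=\gamma\beta .$$

Thus $G$ has an eigenvalue $1-\mu\varepsilon(1/w+o(1))$, and

$$D_\sigma(\gamma)\ge\frac{|w|^2}{\operatorname{Re}w}\ge\gamma^2\beta^2. \tag{12}$$

For the second inequality in (11), fix any $F$ and write $\Pi_b=\Pi_{\{b\}}$. Let $U$ be a uniformly random subset of $\mathbb Z_P$, and put

$$B=E\big[\Pi_{U^c}K(\Pi_{F\cap U})\Pi_{U^c}\big].$$

Since $U^c\subset(F\cap U)^c$, we have $\|B\|\le\beta$. For $b\in F$, the term $\Pi_aK(\Pi_b)\Pi_{a'}$ occurs in $B$ only when $a,a'\ne b$. Its weight is then $1/8$ if $a\ne a'$ and $1/4$ if $a=a'$. Hence

$$B_0:=\sum_{b\in F}(I-\Pi_b)K(\Pi_b)(I-\Pi_b)=8B-4\sum_a\Pi_aB\Pi_a$$

has norm at most $12\beta$.

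Let $Z$ be the diagonal matrix with entries

$$Z_{yy}=\frac{\#\{x:x\succ y\}-\#\{x:y\succ x\}}{2P}.$$

It has trace zero and norm at most $1/2$. Direct multiplication gives $\Pi_bK(\Pi_b)=\Pi_bZ$. It follows that $K(\Pi_b)\Pi_b=-Z\Pi_b$ and $\Pi_bK(\Pi_b)\Pi_b=0$. Therefore

$$K(\Pi_F)=B_0+\Pi_FZ-Z\Pi_F,\qquad\|K(\Pi_F)\|\le12\beta+1.$$

By convexity, the maximum in (4) is attained at some $\phi=2\cdot1_F-1$. For this symbol $\Delta T_\phi=2\Delta\Pi_F$, and (10) gives $\tau_\sigma\le24\beta+3$. $\square$

The theorem also gives the best rate that can be guaranteed by tuning $\gamma$. Put $\kappa=\lambda_{\max}/\lambda_{\min}$. Then

$$\frac c{1+\tau_\sigma}\le\sup_{0<\gamma<2}\ \inf_R\ \kappa\,(1-\rho(G))\le\frac C{1+\tau_\sigma}. \tag{13}$$

The left inequality is (9) with $\gamma=1/(1+\tau_\sigma)$. The right one holds because the infimum is at most $\gamma/D_\sigma(\gamma)$.

## 4. ANALYSIS: ARBITRARY FIXED ORDERS

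The natural order is $(0,1,\dots,P-1)$. When $P$ is a power of 2, the bit-reversed order places $x$ at the position obtained by reversing its binary digits.

**Theorem 2.** *Let $P$ be sufficiently large.*

*(a) The natural order and, for $P$ a power of 2, the bit-reversed order satisfy $c\log P\le\tau_\sigma\le C\log P$.*

*(b) Every order satisfies $\tau_\sigma\ge c\log\log\log P$.*

The case of the natural order is essentially due to Oswald [4]. We derive all the lower bounds from one pattern.

A *$d$-cube* is a family of points $x_0+\sum_{j=1}^d\epsilon_jh_j$ in $\mathbb Z_P$, indexed by $\epsilon\in\{0,1\}^d$. It is *free* if $\sum n_jh_j\ne0$ for every nonzero integer vector with all $|n_j|\le2$. It is *lexicographic* for an order if, of any two of its points, the later one has a 1 in the highest position where their indices $\epsilon$ differ.

**Lemma 1.** *If $\sigma$ has a free lexicographic $d$-cube, then $\tau_\sigma\ge cd$.*

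*Proof.* Let $u$ be the indicator of the cube, scaled to unit norm, and put $\theta_j=2\pi h_j\omega/P$. Grouping pairs of points by their highest differing position gives

$$M_u=\frac12\sum_{j=1}^de^{-i\theta_j}\prod_{l<j}(1+\cos\theta_l).$$

We pass to independent angles by the usual Riesz product device. Let $\xi_1,\dots,\xi_d$ be independent and uniform on $[0,2\pi)$, and put

$$A_j=\prod_{l\le j}\big(1+\tfrac12\cos\xi_l\big),\qquad m_j=\sum_{k\le j}e^{-i\xi_k}A_{k-1}.$$

Freeness gives

$$\Big\langle M_u\prod_l\big(1+\cos(\xi_l-\theta_l)\big)\Big\rangle=\frac{m_d}4 .$$

The product is nonnegative and has mean 1 in $\xi$. By (5), $E|m_d|\le4\|M_u\|_1\le8\tau_\sigma$.

The function $f(x)=E|x+e^{i\xi_1}|-x$ is continuous and positive on $[0,\infty)$. Let $E_j$ denote expectation under the probability density $A_j$. Averaging over $\xi_{j+1}$ gives

$$E|m_{j+1}|-E|m_j|=E_j\,f(|m_j|/A_j).$$

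With $\vartheta=E(1+\frac12\cos\xi_1)^{1/2}<1$,

$$E_j\,(|m_j|/A_j)^{1/2}\le\sum_{k\le j}E_j\,(A_{k-1}/A_j)^{1/2}=\sum_{k\le j}\vartheta^{\,j-k+1}\le\frac\vartheta{1-\vartheta}.$$

By Markov's inequality, $|m_j|/A_j$ is below an absolute constant with probability at least $1/2$ under this density. Each increment of $E|m_j|$ is therefore at least $c$, and $E|m_d|\ge cd$. $\square$

The existence of lexicographic cubes for large $P$ is a Ramsey statement of the kind proved by Fishburn and Graham [8]. We need an explicit dependence on $d$.

**Lemma 2.** *Let $d\ge1$ and $\Gamma=2^{2^{d+1}}$. If $\log P\ge2\Gamma^2$, then every order has a free lexicographic $d$-cube.*

*Proof.* Put $g_j=2^{2^j-1}$. Then $g_0=1$, $g_j=2g_{j-1}^2$ and $g_1\cdots g_d=\Gamma/2^{d+2}$.

For $j=d,d-1,\dots,0$ we construct sets $V_j,Z_j\subset\mathbb Z_P$ and a list $\mathcal O_j$ of $k_j=g_{j+1}\cdots g_d$ orders on $V_j$. Start with $V_d=\mathbb Z_P$, $Z_d=\{0\}$ and $\mathcal O_d=(\sigma)$.

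*From $j$ to $j-1$.* Write $g=g_j$, and take $g$ disjoint subsets of $V_j$ of size $\lfloor|V_j|/g\rfloor$.

Any $g$ disjoint sets of size $n$ can be separated in a given order as follows. Scan the order until $\lfloor n/g\rfloor$ elements of one set have appeared. Replace that set by those elements, discard the other scanned elements, and continue with the remaining sets. Each remaining set loses fewer than $\lfloor n/g\rfloor$ elements per round, so all $g$ rounds can be completed.

Do this for each order in $\mathcal O_j$ in turn. We obtain sets $B_1,\dots,B_g$ of size $\lfloor|V_j|/g^{k_j+1}\rfloor$. In each order of $\mathcal O_j$, of any two of these sets, one lies entirely before the other. Let $b$ be their common density in $\mathbb Z_P$.

Choose $s_1,\dots,s_g\in\mathbb Z_P$ independently and uniformly. The set $V_{j-1}=\bigcap_a(B_a-s_a)$ has expected density $b^g$. The condition

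$$s_a-s_{a'}\notin Z_j\quad\text{and}\quad2(s_a-s_{a'})\notin Z_j\qquad\text{for all }a\ne a' \tag{14}$$

fails with probability at most $3g^2|Z_j|/P$. Provided this is at most $b^g/2$, we can fix shifts satisfying (14) for which $V_{j-1}$ has density at least $b^g/2$. Put

$$Z_{j-1}=Z_j+\{n(s_a-s_{a'}):\ n=1,2,\ \ 1\le a,a'\le g\}.$$

For each $o\in\mathcal O_j$ and each $a$, let $\mathcal O_{j-1}$ contain the order $(o,a)$ that compares $y$ and $y'$ as $o$ compares $y+s_a$ and $y'+s_a$.

We check the sizes. Since $|Z_{j-1}|\le2g_j^2|Z_j|$, we always have $g_j^2|Z_j|\le\Gamma^2$. If $V_j$ has density $e^{-\lambda}$ and the sets $B_a$ are nonempty, then

$$-\log(b^g/2)\le g\big(\lambda+(k_j+1)\log g+\log2\big)+\log2\le g(\lambda+\Gamma).$$

Iterating from $\lambda=0$, these bounds never exceed $d\,\Gamma g_1\cdots g_d\le\Gamma^2$. The hypothesis gives $3\Gamma^2/P\le e^{-\Gamma^2}$. By induction, all the sets are nonempty and the proviso holds at every step.

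*Building the cube.* We claim that $V_j$ contains a $j$-cube with two properties:

- It is lexicographic for at least $k_j/g_j^2$ of the orders in $\mathcal O_j$.
- No nontrivial combination $\sum n_lh_l$ with $|n_l|\le2$ lies in $Z_j$.

For $j=0$, take any point. Suppose that $W$ is such a cube in $V_{j-1}$. For $o\in\mathcal O_j$, let $N_o$ count the indices $a$ for which $W$ is lexicographic for $(o,a)$. The average of $N_o$ is at least $g_j/g_{j-1}^2=2$, so

$$\sum_o\binom{N_o}2\ge\sum_o(N_o-1)\ge k_j.$$

Hence there is a pair $(a,a')$ for which at least $k_j/g_j^2$ orders $o$ place $B_a$ before $B_{a'}$ and make $W$ lexicographic for both $(o,a)$ and $(o,a')$. The cube $(W+s_a)\cup(W+s_{a'})$, with $h_j=s_{a'}-s_a$, is lexicographic for these orders.

The second property follows from (14) if $n_1=\dots=n_{j-1}=0$, and from the definition of $Z_{j-1}$ otherwise. This proves the claim, and the case $j=d$ is the lemma. $\square$

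*Proof of Theorem 2.* Let $d=\lfloor\log_4P\rfloor$ and $x_0=0$. The generators $h_j=4^{j-1}$ give a free cube that is lexicographic for the natural order. The generators $h_j=4^{d-j}$ do the same for the bit-reversed order. Lemma 1 and (6) prove (a). Lemmas 1 and 2 prove (b). $\square$

## 5. ANALYSIS: TYPICAL FIXED ORDERS

We use the uniform uncertainty principle of Candès and Tao for the Fourier matrix.

**Theorem 3** [9]. *There is an absolute constant $\alpha_0>0$ with the following property. Let $\Omega$ contain each element of $\mathbb Z_P$ independently with probability $\delta$. With probability $1-O(P^{-2})$, for every $F$ with $|F|\le\alpha_0\delta P/\log^6P$, the $\Omega\times F$ submatrix of the unitary Fourier matrix has squared norm at most $3\delta/2$.*

**Theorem 4.** *A uniformly random order satisfies*

$$c\log\log P\le\tau_\sigma\le C\log\log P$$

*with probability $1-O(1/P)$.*

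The difficulty is that the symbol in (4) may depend on the order. We show that, for every symbol, the sweep can be cut into $(\log P)^{O(1)}$ intervals. On each interval, $T_\phi$ consists of small blocks and a remainder of small norm. If this failed, a short description would predict the positions of too many indices in the random order.

For nonempty index sets $X,Y$, write

$$A[X,Y]=\frac1{\sqrt{|X||Y|}}\sum_{x\in X,\,y\in Y}A(x,y).$$

Put $\ell=1+\log P$. Every matrix with at most $P$ rows and columns satisfies

$$\|A\|\le4\ell\max_{X,Y}|A[X,Y]|. \tag{15}$$

To see this, note that a vector with entries $u_1\ge u_2\ge\dots\ge0$ is a nonnegative combination of unit-norm indicator vectors, with total weight $\sum u_k(\sqrt k-\sqrt{k-1})\le\sqrt\ell\,\|u\|$. Splitting a complex vector into four nonnegative parts costs a further factor 2. Apply this to both vectors in $u^HAv$.

The next lemma uses Maurey's sampling argument [10]. We apply it in the manner of the fingerprint and container method [11].

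**Lemma 3.** *Let $\|A\|\le1$, $0<a,p\le1$ and $1\le|Y|\le|X|$. Suppose that*

$$|A[X,Y]|\ge a,\qquad\sum_{X\times Y}|A(x,y)|^2\le\frac{pa^2|X|}{16}.$$

*Then there is a nonempty $Y_0\subset Y$ with $|Y_0|\le4p|X|$ and the following property. For some $t>0$, the set $B=\{x:|(A1_{Y_0})_x|\ge t\}$ satisfies*

$$|B|\le\frac{64|X|}{pa^2},\qquad|B\cap X|\ge\frac{a^2|X|}{36}.$$

*Proof.* Put each point of $Y$ into $Y_0$ independently with probability $q=\min(1,p|X|/|Y|)\ge p$. Let

$$w=\frac{A1_{Y_0}}{q\sqrt{|Y|}},\qquad w^0=\frac{A1_Y}{\sqrt{|Y|}}.$$

Then

$$E\sum_{x\in X}|w_x-w^0_x|^2=\frac{1-q}{q|Y|}\sum_{X\times Y}|A(x,y)|^2\le\frac{a^2}{16}.$$

By Markov's inequality, some outcome has both $\sum_X|w_x-w_x^0|^2\le a^2/4$ and $|Y_0|\le4q|Y|\le4p|X|$. For this outcome,

$$\sum_X|w_x|\ge\frac a2\sqrt{|X|},\qquad\sum_X|w_x|^2\le\frac94,\qquad\|w\|^2\le\frac4p.$$

In particular, $Y_0$ is nonempty. Let $B=\{x:|w_x|\ge a/(4\sqrt{|X|})\}$. The third inequality bounds $|B|$. The first two give

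$$\frac a4\sqrt{|X|}\le\sum_{B\cap X}|w_x|\le\frac32\sqrt{|B\cap X|}.\qquad\square$$

*Proof of Theorem 4.* Assume throughout that $P$ is large.

For the lower bound, take $\lfloor P/n\rfloor$ disjoint runs of $n=\lfloor\sqrt{\log P}\rfloor$ consecutive residues. Each run is updated in increasing order with probability $1/n!$, independently of the others. So some run is increasing, except with probability at most $\exp(-\lfloor P/n\rfloor/n!)=O(1/P)$. That run contains a free lexicographic cube of dimension $\lfloor\log_4n\rfloor$, and Lemma 1 applies.

For the upper bound, generate the order by sorting independent uniform times $t_x\in[0,1)$. For an interval $J$, let $\Omega(J)=\{x:t_x\in J\}$. Define, in this sequence,

$$a_1=\ell^{-2},\quad p_1=\frac{a_1^2}{288\ell},\quad a_2=\frac{p_1a_1^2}{16},\quad p_2=\frac{a_2^2}{288\ell},\quad\eta^2=\frac{p_2a_2^2}{16}.$$

Let $\delta$ be the largest power of $1/2$ not exceeding $\eta^5$, and put

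$$\Lambda^2=\frac{\ell^7}\delta,\quad m=\lceil\eta^{-2}\rceil,\quad k=\Big\lceil\frac{\Lambda^2}{a_1^2}\Big\rceil,\quad r=\Big\lceil\frac{36(m+4k+1)\ell}{a_2^2}\Big\rceil.$$

Each of these parameters is within a constant factor of a fixed power of $\ell$.

*Step 1: three typical properties.* The following hold with probability $1-O(1/P)$.

**(E1)** No dyadic interval of length at most $P^{-3}$ contains two of the times.

**(E2)** If $J$ is dyadic of length $\delta$ and $f=\sum_{x\in\Omega(J)}u_x\chi_x$ with $\|u\|=1$, then $\|f1_{|f|>\Lambda}\|_2^2\le2\delta$.

**(E3)** Let $J$ be dyadic of length $\delta$, and let $H=-H\subset\mathbb Z_P$ have at most $m$ elements. Join $x,y\in\Omega(J)$ when $x-y\in H$. Then every component of this graph has fewer than $n_0=\lceil(m+3)\ell\rceil$ vertices.

Property (E1) follows from a union bound over pairs. Property (E2) follows from Theorem 3, applied to the $1/\delta$ intervals, because $|f|>\Lambda$ at no more than $\delta P/\ell^7$ points.

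For (E3), there are at most $P^m$ nonempty sets $H$. For each of them, walking around a spanning tree shows that $\mathbb Z_P$ has at most $Pm^{2n_0}$ connected subsets of size $n_0$. Since $m^2\delta\le1/e$, the failure probability is at most $\delta^{-1}P^{m+1}e^{-n_0}\le1/P$.

For a symbol $\phi$, let $H_\phi=\{h:|\hat\phi(h)|>\eta\}$. This set is symmetric, and $|H_\phi|\le m$ by Parseval's identity. Call a dyadic interval $J$ of length at most $\delta$ *bad for $\phi$* if there are disjoint nonempty $X,Y\subset\Omega(J)$ with

$$(X-Y)\cap H_\phi=\emptyset,\qquad|T_\phi[X,Y]|\ge5a_1.$$

We call $(X,Y)$ a *witness*. By symmetry we may assume $|Y|\le|X|$. The *scale* of the witness is the power of two $s$ with $s\le|X|<2s$.

*Step 2: replacing the symbol by one from a small family.* For each $s$ we construct a nonrandom family $\Psi_s$ of symbols, with

$$|\Psi_s|\le e^{(m+4k)\ell s}, \tag{16}$$

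that has the following property whenever (E2) holds. If $(X_j,Y_j)$, $j=1,\dots,r$, are witnesses of scale $s$ for one symbol $\phi$, then some $\psi\in\Psi_s$ satisfies, for every $j$,

$$|T_\psi[X_j,Y_j]|\ge a_1,\qquad|T_\psi(x,y)|\le\eta\ \text{ on }X_j\times Y_j. \tag{17}$$

The construction is a sample compression argument, modelled on the perceptron convergence proof [12].

Put $f_X=|X|^{-1/2}\sum_{x\in X}\chi_x$, so that $T_\psi[X,Y]=\langle\psi\bar f_Xf_Y\rangle$. To a triple $(X,Y,\zeta)$ with $\zeta\in\{\pm1,\pm i\}$, attach the real function

$$g=\operatorname{Re}(\zeta\bar f_Xf_Y)\,1_{|f_X|\le\Lambda},\qquad\text{for which }\|g\|_2\le\Lambda.$$

Given a set $H$ and a list of triples, consider the symbols $\psi$ such that $|\hat\psi|\le\eta$ outside $H$ and $\langle\psi g\rangle\ge3a_1$ for each listed triple. They form a compact convex set. When it is nonempty, select its unique element of least $\|\cdot\|_2$ norm.

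Let $\Psi_s$ consist of the symbols selected from all $H$ with $|H|\le m$ and all lists of $k$ triples with $1\le|X|,|Y|<2s$, repetitions allowed. There are at most $(P+1)^m(4P^{4s})^k$ choices, which gives (16).

Now take witnesses for $\phi$, and choose $\zeta_j$ with $\operatorname{Re}(\zeta_jT_\phi[X_j,Y_j])\ge7a_1/2$. Let $g_j$ be the function attached to $(X_j,Y_j,\zeta_j)$. By (E2) and the Cauchy–Schwarz inequality,

$$\|\operatorname{Re}(\zeta_j\bar f_{X_j}f_{Y_j})-g_j\|_1\le\sqrt{2\delta}\le a_1/2. \tag{18}$$

Hence $\langle\phi g_j\rangle\ge3a_1$ for all $j$.

Take $H=H_\phi$ and begin with the empty list, for which the selected symbol is zero. Whenever the selected symbol $\psi$ has $\langle\psi g_j\rangle<2a_1$ for some $j$, add triple $j$ to the list. The convex set remains nonempty, because it contains $\phi$.

The new selected symbol $\psi'$ lies in the previous convex set and satisfies $\langle(\psi'-\psi)g_j\rangle>a_1$. The minimality of $\psi$ gives

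$$\|\psi'\|_2^2\ge\|\psi\|_2^2+\|\psi'-\psi\|_2^2\ge\|\psi\|_2^2+a_1^2/\Lambda^2.$$

Symbols have norm at most 1, so the process stops after at most $k$ additions. The final $\psi$ belongs to $\Psi_s$ and has $\langle\psi g_j\rangle\ge2a_1$ for every $j$. With (18), this gives the first part of (17). The second part holds because $X_j-Y_j$ avoids $H$.

*Step 3: containers.* Fix $s$ and $\psi\in\Psi_s$. Put $A_1=T_\psi$ and $A_2(x,y)=|T_\psi(x,y)|^2$. The matrix $A_2$ is a nonnegative circulant with row sums at most 1, so both matrices have norm at most 1.

For $i=1,2$, put $n_i=a_i^2s/36$. Each set $Y_0$ with $1\le|Y_0|\le n_i/\ell$ defines a *container of type $i$*. It consists of the positions of the $\lfloor128s/(p_ia_i^2)\rfloor$ largest entries of $|A_i1_{Y_0}|$. Ties are broken by index, and all positions are taken if there are too few. There are at most $e^{n_i}$ containers of type $i$, and none unless $n_i\ge\ell$. The containers are not random.

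Suppose that $(X,Y)$ has scale $s$ and satisfies (17). We claim that $X$ has at least $n_i$ points in a container of type $i$, for $i=1$ or $i=2$.

If $\sum_{X\times Y}|A_1|^2\le a_2|X|$, apply Lemma 3 to $(A_1,a_1,p_1)$. Otherwise $A_2[X,Y]\ge a_2$, while

$$\sum_{X\times Y}A_2(x,y)^2\le\eta^2|X|=\frac{p_2a_2^2|X|}{16},$$

and we apply Lemma 3 to $(A_2,a_2,p_2)$. In both cases $|Y_0|\le8p_is=n_i/\ell$, and the set $B$ of the lemma lies in the container defined by $Y_0$. This proves the claim.

*Step 4: the union bound.* We show that the following holds with probability at least $1-1/P$.

**(E4)** For no $s$ and $\psi\in\Psi_s$ are there $r$ disjoint dyadic intervals $J_j$, with lengths in $(P^{-3},\delta]$, and containers $C_j$ of types $i_j$, such that $|C_j\cap\Omega(J_j)|\ge n_{i_j}$ for all $j$.

Fix $s$, $\psi$, the intervals and the containers. The event in question requires subsets of the $C_j$, of sizes $\lceil n_{i_j}\rceil$, whose times lie in the respective intervals. These subsets are disjoint because the intervals are. By independence, the probability is at most

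$$\prod_{j=1}^r\Big(\frac{e|C_j|\delta}{n_{i_j}}\Big)^{\lceil n_{i_j}\rceil}\le\prod_{j=1}^re^{-6n_{i_j}}.$$

Here we used $|C_j|\delta/n_{i_j}\le4608\,\eta^5/(p_2a_2^4)=18p_2\eta$, which tends to zero.

There are at most $2P^3\le e^{3\ell}$ possible intervals. Summing over the interval, the type and the container for one index $j$ therefore contributes at most

$$\sum_{i:\ n_i\ge\ell}e^{3\ell+n_i-6n_i}\le e^{-n_2}.$$

By (16) and the choice of $r$, the failure probability at scale $s$ is at most $|\Psi_s|e^{-rn_2}\le e^{-\ell s}$. The sum over $s$ is at most $1/P$.

*Step 5: cutting the sweep.* Assume (E1)–(E4), and let $\phi$ be any symbol. By (E1), every bad interval is longer than $P^{-3}$. By Steps 2–4, there are fewer than $r$ bad intervals with a given length and a witness of a given scale. There are at most $5\ell$ lengths and $2\ell$ scales, so at most $10r\ell^2$ intervals are bad.

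Start with the dyadic intervals of length $\delta$, and bisect bad intervals until none remains. This partitions $[0,1)$ into at most $\delta^{-1}+10r\ell^2$ intervals. By (6), the entries of $\Delta T_\phi$ that join different intervals form a matrix of norm $O(\log\ell)$.

Fix an interval $J$ of the partition, and consider the graph on $\Omega(J)$ defined by $H_\phi$. Write the restriction of $T_\phi$ to $\Omega(J)$ as $T'+T''$, where $T'$ keeps the entries within components of this graph. By (E3) and (6),

$$\|\Delta T'\|\le\lceil\log_2n_0\rceil=O(\log\ell).$$

Let $U$ be a union of components, each included independently with probability $1/2$. Then $T''$ is four times the expectation of the restriction of $T_\phi$ to $U\times(\Omega(J)\setminus U)$. Since $J$ is not bad, (15) bounds the norm of each such restriction by $20\ell a_1$. Thus $\|T''\|\le80/\ell$, and (6) gives $\|\Delta T''\|\le160$.

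The intervals of the partition contribute disjoint diagonal blocks. Hence $\|\Delta T_\phi\|=O(\log\ell)=O(\log\log P)$, simultaneously for all symbols $\phi$. $\square$

## 6. EXAMPLE

The loss of the natural order can be seen at a band edge. Let $N=P$ be even, let $F=\{1,\dots,P/2\}$, and take $R=\Pi_F+\varepsilon I$. The input fills half of the band, above a weak noise floor.

Put $Q=\Pi_{F^c}$. As in the proof of Theorem 1, each nonzero eigenvalue $w$ of $Q(I+\gamma L)Q$ gives a mode of S-LMS. As $\varepsilon\to0$, this mode is slower than the slowest LMS mode by the factor $|w|^2/\operatorname{Re}w$.

For the natural order and $a,a'\ne b$, summing a geometric series gives

$$\Pi_a(\Delta\Pi_b)\Pi_{a'}=-\frac{\delta_{aa'}}{2P}\Big(1+i\cot\frac{\pi(b-a)}P\Big)\Pi_a.$$

The frequency $a=0$, next to the occupied band, therefore has

$$w=1-\frac\gamma4-i\gamma\theta_P,\qquad\theta_P=\frac1{2P}\sum_{b=1}^{P/2}\cot\frac{\pi b}P=\frac{\log P}{2\pi}+O(1).$$

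For $P=1024$ and $\gamma=1$, we have $\theta_P\approx1.01$, and the factor is about $2.1$.

Now use an order that updates all even taps first, as the bit-reversed order does. Since $\widehat{1_F}$ vanishes at the nonzero even lags, grouping the taps by parity gives

$$\Pi_F=\frac12\begin{pmatrix}I&U^H\\U&I\end{pmatrix},\qquad L=\frac12\begin{pmatrix}0&0\\U&0\end{pmatrix},$$

with $U$ unitary. Hence $QLQ=-Q/4$, and for $\gamma=1$ all these modes have factor $0.75$, whatever the value of $P$.

Bit reversal thus removes the loss for this input. By Theorems 1 and 2(a), another stationary input restores a loss of order $\log^2P$. By Theorems 1 and 4, for a typical order no stationary input can do so.

## 7. CONCLUSION

We have studied how the update order affects the worst-case mean convergence rate of polyphase S-LMS, for complex stationary inputs and under the independence assumption. At a fixed normalized step size, the slowdown is $\Theta(\log^2P)$ for the natural and bit-reversed orders and $\Theta((\log\log P)^2)$ for almost every order. It is $\Omega((\log\log\log P)^2)$ for every order. By (13), with a tuned step size the guaranteed time constant falls from order $\kappa\log P$ sweeps for the natural order to order $\kappa\log\log P$ for a typical one. For $P=N$, the same statements apply to SOR on positive definite Toeplitz systems, over the corresponding range of relaxation parameters.

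The results are asymptotic, and the constants in Theorem 4 have not been optimized. They concern the mean only; mean square stability of a long filter may require a much smaller step size. It remains open whether some order improves on $(\log\log P)^2$ by an unbounded factor, and whether an explicit order attains that bound.
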